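# Equality on the Pareto Front: The Optimality of Minimax Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto-efficient fair learning seeks the fairest model among those in which no group can gain unless another loses. The BADR framework of Tanji, Vaiter and Laguel does this by locally optimizing group weights, and aims to improve on minimax fairness, which ignores the fairness metric. We ask how much improvement can be guaranteed when the metric measures the disparity between group losses. Let the losses be $\mu$-strongly convex, with gradients of norm at most $G$ on the Pareto front. If some efficient model has loss gap $\delta\le G^2/(4\mu)$, we show that the minimax model has gap at most $G\sqrt{\delta/\mu}$. Unless P = NP, no polynomial-time algorithm improves even the leading constant. For group variance, the minimax guarantee can be improved by any constant factor, but by no power of the number of groups. Even for ridge regression, it is NP-hard to find an efficient model one percent more equal than the minimax model when polynomially more equal ones exist. We also characterize the loss-based metrics for which every stationary point of BADR is globally optimal.

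## 1. Introduction

Equal group losses are easy to obtain by harming the groups that do well. Pareto efficiency rules this out, so it is natural to optimize a fairness metric over efficient models only. Tanji, Vaiter and Laguel [1] formulate this task as a bilevel program over group weights, called BADR, and prove that their algorithms reach stationary points. Their metrics include the variance of the group losses.

Part of their motivation is that minimax fairness, although efficient, offers no evident control of a given metric. This suggests a question that, to our knowledge, has not been asked.

> *How much more equal than the minimax model can an efficient model be, and how much of this advantage can an algorithm secure?*

We find that the advantage is at most quadratic and that, in the worst case, a polynomial-time algorithm secures essentially none of it.

### Related work

*Efficient fair learning.* Minimizing the loss gap over the Pareto front was proposed in [2]. Its authors later adopted the minimax criterion and observed that an efficient model with exactly equal losses is minimax [3]. This is the closest earlier result, and it is the zero-gap case of Theorem 3. Minimax algorithms and risk-measure extensions appear in [4, 5]. Loss equalization for two groups is reduced to convex programs in [6], and the harms of levelling down are discussed in [7].

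*Optimization over Pareto sets.* Optimizing a linear function over an efficient set is NP-hard in general; see the discussion in [8]. For smooth strongly convex objectives, [1, 8] give rates of convergence to stationarity. These results do not determine how well loss disparity can be approximated. Exact equality, for instance, can be tested by one convex program.

*Tools.* Our upper bounds start from a standard two-point strong convexity estimate. The shifted minimax problems we use are Pascoletti–Serafini scalarizations [9]. Our lower bound starts from Label Cover [10, 11]. Encoding two-prover games as continuous programs is a classical idea [12].

### Contributions

**A classification of metrics.** With at least three groups, a differentiable function of the group losses never has spurious stationary points if and only if it is nondecreasing and pseudoconvex. This excludes group variance.

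**A guarantee for minimax fairness.** We bound the loss gap and the group variance of the minimax model in terms of their optimal values on the front.

**Matching hardness.** The gap bound is optimal among polynomial-time algorithms, including its constant. For group variance, we determine the optimal exponent of the number of groups.

### Organization of the paper

Section 2 sets up the problem and studies its stationary points. Section 3 gives the global guarantees and their optimality. All proofs are in the appendix.

## 2. Loss disparity on the Pareto front

### 2.1. Efficient models and loss-based metrics

There are $S\ge2$ groups, with losses $F=(F_1,\dots,F_S)$.

**Assumption 1.** Each $F_a:\mathbb R^d\to\mathbb R$ is differentiable and $\mu$-strongly convex, with $\mu>0$.

For $\lambda$ in the simplex $\Delta_S$, let $w_\lambda$ minimize $F_\lambda=\sum_a\lambda_aF_a$. The Pareto-efficient models form the compact set $\mathcal P=\{w_\lambda:\lambda\in\Delta_S\}$ [13]. Put
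$$G=\max_{w\in\mathcal P}\max_a\|\nabla F_a(w)\|.$$
This is at most the constant $M_{\mathcal C}$ of [1]. The *minimax model* $w^{\rm mm}$ is the unique minimizer of $\max_aF_a$, and it belongs to $\mathcal P$.

A *loss-based metric* has the form $\Phi(F(w))$. For such a metric, BADR is the problem
$$\min_{\lambda\in\Delta_S}\varphi(\lambda),\qquad \varphi(\lambda)=\Phi(F(w_\lambda)).\tag{1}$$
Our main examples are
$$\mathrm{Gap}(w)=\max_aF_a(w)-\min_aF_a(w),\qquad \mathrm{Dev}(w)^2=\frac1S\sum_a\Big(F_a(w)-\frac1S\sum_bF_b(w)\Big)^2.$$
Here $\mathrm{Dev}^2$ is the group variance of [1]. The two satisfy $2\,\mathrm{Dev}\le\mathrm{Gap}\le\sqrt{2S}\,\mathrm{Dev}$. We write $\mathrm{Gap}^\star$ and $\mathrm{Dev}^\star$ for their minima over $\mathcal P$.

### 2.2. What stationarity certifies

In this subsection the losses are $C^2$ and $\Phi:\mathbb R^S\to\mathbb R$ is $C^1$. A point $\lambda$ is *stationary* if $\varphi$ has no negative directional derivative there within $\Delta_S$.

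**Proposition 1.** *If $\lambda$ is stationary, then either $\nabla(\Phi\circ F)(w_\lambda)=0$, or some group has $\lambda_a=0$ and $\partial_a\Phi(F(w_\lambda))<0$. For group variance, suppose that $S=2$ or that the gradients $\nabla F_a(w_\lambda)$ are affinely independent. Then either $w_\lambda=w^{\rm mm}$, or $S\ge3$ and some group with below-average loss has weight zero.*

So in the nondegenerate case, BADR with group variance departs from minimax fairness only by dropping a group from training.

Recall that $\Phi$ is *pseudoconvex* if $\langle\nabla\Phi(u),u'-u\rangle\ge0$ implies $\Phi(u')\ge\Phi(u)$.

**Theorem 2.** *For $S\ge3$, the following are equivalent.*

1. *For all $C^2$ losses satisfying Assumption 1, every stationary point of (1) is a global minimizer.*
2. *The same holds for all strongly convex quadratic losses on $\mathbb R$.*
3. *$\Phi$ is pseudoconvex and nondecreasing in each coordinate.*

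*Under these conditions, each stationary $\lambda$ gives a minimizer of $\Phi\circ F$ over all of $\mathbb R^d$. If $\Phi$ is not nondecreasing, some quadratic instance has a strict local minimizer that is not global.*

**Remark.** Stationarity is therefore reliable only for metrics whose optimal value is unaffected by the efficiency constraint. A metric that vanishes on equal losses and is positive somewhere cannot be nondecreasing.

For example, take
$$F_1=w^2,\qquad F_2=1+(w-1)^2,\qquad F_3=6w^2-5w.$$
The minimax model $w=1$ has group variance $0$. Yet $\lambda=(1,0,0)$ is a strict local minimizer of (1), with variance $8/9$.

## 3. Global methods

### 3.1. Algorithms

Our first method simply returns $w^{\rm mm}$. The second also tries the shifted minimax models
$$w(b)=\arg\min_w\max_a\,[F_a(w)-b_a],\qquad b\in\mathbb R^S.$$
Each is the solution of a convex program. Each is efficient, because shifting the losses does not change $\mathcal P$.

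**Algorithm 1** (shifted minimax, with an integer parameter $k\ge1$).

1. Compute $\sigma_0=\mathrm{Dev}(w^{\rm mm})$. If $\sigma_0=0$, return $w^{\rm mm}$.
2. For each integer $0\le l\le\log_2\big(2+6\sqrt S\,G^2/(\mu\sigma_0)\big)$ and each $j\in\mathbb Z^S$ with $\|j\|_1\le k$, compute $w\big(2^{-l}\sigma_0\sqrt{S/k}\;j\big)$.
3. Return the computed model $\hat w$ with the smallest $\mathrm{Dev}$.

Each value of $l$ requires at most $(2S+1)^k$ convex programs.

### 3.2. Approximation analysis

**Theorem 3.** *Under Assumption 1,*
$$\mathrm{Gap}(w^{\rm mm})\le\max\Big\{2\,\mathrm{Gap}^\star,\;G\sqrt{\mathrm{Gap}^\star/\mu}\Big\},$$
$$\mathrm{Dev}(w^{\rm mm})\le\mathrm{Dev}^\star+(2S)^{1/4}\,G\sqrt{\mathrm{Dev}^\star/\mu}.$$

**Theorem 4.** *Under Assumption 1, Algorithm 1 returns an efficient model with*
$$\mathrm{Dev}(\hat w)\le\mathrm{Dev}^\star+2(S/k)^{1/4}\,G\sqrt{\mathrm{Dev}^\star/\mu}.$$

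**Remark.** These bounds involve neither the dimension nor any smoothness constant. Any method for (1) that starts at the minimax weights and keeps its best iterate inherits Theorem 3. By the example above, arbitrary stationary points satisfy no such bound.

### 3.3. Optimality

An instance has *condition number at most $\kappa$* if all its gradients are $\kappa\mu$-Lipschitz. The instances below have rational coefficients, their values and gradients are computable in polynomial time, and $\mathrm{Gap}(w^{\rm mm})>0$.

**Theorem 5.** *Fix $\kappa>1$ and $\eta\in(0,1)$, and let $c=1-\kappa^{-1/2}-\eta$. For piecewise quadratic losses of condition number at most $\kappa$, it is NP-hard to distinguish the following two cases.*

**(No)** *Minimax is almost optimal: every $w\in\mathcal P$ satisfies*
$$\mathrm{Gap}(w)\ge(1-\eta)\,\mathrm{Gap}(w^{\rm mm}),\qquad\mathrm{Dev}(w)\ge(1-\eta)\,\mathrm{Dev}(w^{\rm mm}).$$

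**(Yes)** *Minimax is far from optimal:*
$$\mathrm{Gap}(w^{\rm mm})\ge\max\Big\{S^{1/\eta}\,\mathrm{Gap}^\star,\;c\,G\sqrt{\mathrm{Gap}^\star/\mu}\Big\},$$
$$\mathrm{Dev}(w^{\rm mm})\ge\max\Big\{S^{1/\eta}\,\mathrm{Dev}^\star,\;S^{1/4-\eta}\,G\sqrt{\mathrm{Dev}^\star/\mu}\Big\}.$$

*The same holds for ridge regression losses of condition number at most $\kappa$, with $c=S^{-\eta}$.*

**Corollary 6.** *Fix $C>0$, $c'<1$ and $\beta<1/4$. Unless P = NP, no polynomial-time algorithm always returns weights $\lambda$ with*
$$\mathrm{Gap}(w_\lambda)\le S^C\,\mathrm{Gap}^\star+c'\,G\sqrt{\mathrm{Gap}^\star/\mu}.$$
*Nor can one guarantee, even for ridge regression,*
$$\mathrm{Dev}(w_\lambda)\le S^C\,\mathrm{Dev}^\star+C\,S^\beta\,G\sqrt{\mathrm{Dev}^\star/\mu}.$$

**Remark.** The hardness comes from the efficiency constraint. In our piecewise quadratic instances the losses differ by affine functions, so $\mathrm{Gap}$ and $\mathrm{Dev}$ are convex in $w$. The condition $\kappa>1$ is needed: for $\kappa=1$, the map $\lambda\mapsto w_\lambda$ and all loss differences are affine, and both problems are convex.

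## 4. Concluding remarks

Minimax fairness is an optimal polynomial-time approximation algorithm for the smallest loss gap on the Pareto front. For group variance it is optimal up to arbitrarily small powers of $S$. These are worst-case statements, proved on instances where $\mu\,\mathrm{Gap}^\star/G^2$ is polynomially small. They are compatible with the empirical gains reported in [1], and they suggest starting BADR at the minimax weights.

Prediction-based metrics, such as demographic parity, are outside our scope. We also leave open the exact constant for the gap at a fixed condition number, which lies between $1-\kappa^{-1/2}$ and $1$ if P ≠ NP.

## Appendix A. Stationary points

Fix $\lambda$ and write
$$w=w_\lambda,\qquad H=\nabla^2F_\lambda(w),\qquad p=\nabla\Phi(F(w)),\qquad g=\sum_ap_a\nabla F_a(w)=\nabla(\Phi\circ F)(w).$$
Differentiating $\nabla F_\lambda(w_\lambda)=0$ shows that the derivative of $\varphi$ in the direction $e_a-\lambda$ is
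$$\gamma_a=-\langle\nabla F_a(w),H^{-1}g\rangle.\tag{2}$$
Thus $\lambda$ is stationary exactly when all $\gamma_a\ge0$.

### A.1. Proof of Proposition 1

Since $\nabla F_\lambda(w)=0$, we have $\sum_a\lambda_a\gamma_a=0$. At a stationary point, $\gamma_a>0$ therefore forces $\lambda_a=0$. If $g\ne0$, then $\sum_ap_a\gamma_a=-g^\top H^{-1}g<0$. So some group has $p_a<0$ and $\gamma_a>0$, which proves the first claim.

For group variance, $p_a$ is a positive multiple of $F_a(w)$ minus the average loss. In particular $\sum_ap_a=0$. Under affine independence, $g=0$ then implies $p=0$. The losses are equal in that case, and Lemma 7 below gives $w=w^{\rm mm}$.

Finally, let $S=2$. Equal losses again give $w=w^{\rm mm}$, so suppose $F_1(w)>F_2(w)$. By the first claim, either $\lambda_2=0$ or $\nabla F_1(w)=\nabla F_2(w)$. Both imply $\nabla F_1(w)=0$. Hence $w$ minimizes the larger loss, and $w=w^{\rm mm}$. ∎

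### A.2. Proof of Theorem 2

Assume condition 3 and let $\lambda$ be stationary. Since $p\ge0$, Proposition 1 gives $g=0$. So $w$ minimizes the convex function $\sum_ap_aF_a$, which means that $\langle p,F(w')-F(w)\rangle\ge0$ for every $w'\in\mathbb R^d$. Pseudoconvexity gives $\Phi(F(w'))\ge\Phi(F(w))$. This proves condition 1, which contains condition 2.

It remains to show that condition 2 fails whenever condition 3 does. Given $u,D\in\mathbb R^S$ and numbers $\beta_a>0$, consider the losses on $\mathbb R$
$$F_a(w)=u_a+D_aw+\beta_aw(w-1).$$
They satisfy
$$F(0)=u,\qquad F(1)=u+D,\qquad F_a'(0)=D_a-\beta_a,\qquad F_a'(1)=D_a+\beta_a.$$
Write $p=\nabla\Phi(u)$.

*Case 1: $\Phi$ is not nondecreasing.* After relabelling, choose $u$ with $p_3<0$. Take $\tau>0$ and then $\epsilon>0$ small enough that $D=\tau e_3+\epsilon(e_1-e_2)$ satisfies $\Phi(u+D)<\Phi(u)$. Set $\beta_a=\epsilon$ for $a\neq3$. Then $w_{e_1}=0$ and $w_{e_2}=1$, so $\varphi(e_2)<\varphi(e_1)$.

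For large $\beta_3$, we have $F_a'(0)<0$ for all $a\ne1$, and $g=\sum_ap_aF_a'(0)>0$. By (2), $\gamma_a>0$ at $\lambda=e_1$ for all $a\ne1$. Hence $e_1$ is a strict local minimizer that is not global.

*Case 2: $\Phi$ is nondecreasing but not pseudoconvex.* There are $u,D$ with $\Phi(u+D)<\Phi(u)$ and $\langle p,D\rangle\ge0$. Keeping the first inequality, we arrange that some $\lambda\in\Delta_S$ satisfies
$$p\in\mathbb R_+\lambda,\qquad\langle\lambda,D\rangle>0.\tag{3}$$
Let $W$ be the open set $\{\Phi<\Phi(u)\}$.

- If $p\ne0$, take $\lambda=p/\|p\|_1$ and add a small positive multiple of $\mathbf 1$ to $D$.
- If $p=0$ and some point of $W$ exceeds $u$ in a coordinate $i$, take that point as $u+D$ and set $\lambda=e_i$.
- Otherwise, by openness, every point of $W$ is strictly below $u$ in all coordinates. By monotonicity, $\Phi=\Phi(u)$ at every point $u'\le u$ that shares a coordinate with $u$. Let $\tilde u=u-(|D_3|+1)e_3$. Every point $\tilde u-te_a$ with $t\ge0$ shares its first or second coordinate with $u$. Thus $\Phi(\tilde u)=\Phi(u)$ and $\nabla\Phi(\tilde u)=0$. Since $u+D\in W$ exceeds $\tilde u$ in the third coordinate, the previous item applies to $\tilde u$.

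By (3), some $i$ has $\lambda_iD_i>0$. By monotonicity, some $j$ has $D_j<0$. Fix $0<\epsilon<\min\{|D_j|,\langle\lambda,D\rangle\}$ and set $\beta_a=\epsilon$ for $a\ne i$. Choose $\beta_i>0$ so that $\langle\lambda,\beta\rangle=\langle\lambda,D\rangle$.

Then $w_\lambda=0$, and (3) gives $g=0$, so $\lambda$ is stationary. On the other hand, $F_i'(1)>0>F_j'(1)$, so the model $w=1$ is efficient. Its metric value $\Phi(u+D)$ is strictly smaller. ∎

## Appendix B. Approximation analysis

### B.1. Two estimates on the front

**Lemma 7 (Localization).** *Every $w\in\mathcal P$ satisfies $\mu\|w-w^{\rm mm}\|^2\le\mathrm{Gap}(w)$.*

*Proof.* Write $w=w_\lambda$, $r=\|w-w^{\rm mm}\|$ and $v=\max_aF_a(w^{\rm mm})$. The functions $\max_aF_a$ and $F_\lambda$ are $\mu$-strongly convex, with minimizers $w^{\rm mm}$ and $w$. Hence
$$\max_aF_a(w)\ge v+\tfrac\mu2r^2,\tag{4}$$
$$\min_aF_a(w)\le F_\lambda(w)\le F_\lambda(w^{\rm mm})-\tfrac\mu2r^2\le v-\tfrac\mu2r^2.$$
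Subtracting gives the claim. ∎

**Lemma 8 (Lipschitz continuity).** *For $w,w'\in\mathcal P$, we have $|\mathrm{Dev}(w)-\mathrm{Dev}(w')|\le G\|w-w'\|$.*

*Proof.* The gradient inequalities at $w$ and $w'$ give $|F_a(w)-F_a(w')|\le G\|w-w'\|$. The standard deviation is a seminorm on $\mathbb R^S$ bounded by the sup norm. ∎

### B.2. Proof of Theorem 3

Let $w\in\mathcal P$ attain $\delta=\mathrm{Gap}^\star$, and define $r,v$ as above. By (4), every group has $F_a(w)\ge v+\frac\mu2r^2-\delta$. Strong convexity at $w$ then gives
$$F_a(w^{\rm mm})\ge F_a(w)-Gr+\tfrac\mu2r^2\ge v-\delta-Gr+\mu r^2.$$
Therefore $\mathrm{Gap}(w^{\rm mm})\le\delta+Gr-\mu r^2$, where $r\le\sqrt{\delta/\mu}$ by Lemma 7.

If $\delta\le G^2/(4\mu)$, this bound is nondecreasing in $r$ on that range, so it is at most $G\sqrt{\delta/\mu}$. Otherwise it is at most $\delta+G^2/(4\mu)\le2\delta$.

If $w$ attains $\mathrm{Dev}^\star$ instead, Lemma 7 gives $\mu r^2\le\sqrt{2S}\,\mathrm{Dev}^\star$, and Lemma 8 concludes. ∎

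### B.3. Proof of Theorem 4

Assume $\sigma_0>0$ and let $w\in\mathcal P$ attain $\sigma=\mathrm{Dev}^\star$. One of the two terms in the second bound of Theorem 3 is at least $\sigma_0/2$. Hence $\sigma>0$ and
$$1\le\sigma_0/\sigma\le\max\{2,\;6\sqrt S\,G^2/(\mu\sigma_0)\}.$$
So the algorithm tries some $l$ with $\sigma\le2^{-l}\sigma_0\le2\sigma$. Put $\tau=2^{-l}\sigma_0\sqrt{S/k}$.

Let $\xi$ be the vector $F(w)$ minus its average, and obtain $j\in\mathbb Z^S$ by rounding $\xi/\tau$ toward zero. Then
$$\|j\|_1\le\|j\|_2^2\le S\sigma^2/\tau^2\le k,\qquad\|\xi-\tau j\|_\infty\le\tau.$$
Lemma 7, applied to the losses $F_a-\tau j_a$, gives
$$\mu\|w-w(\tau j)\|^2\le2\tau\le4\sigma\sqrt{S/k}.$$
Lemma 8 concludes. ∎

## Appendix C. Hardness analysis

The reduction contains an advantaged group whose loss equals the others only when a model coordinate $z$ reaches a value $\zeta$. Further groups enforce linear consistency conditions on the weights. Consistent weights can bring $z$ to $\zeta$ only if they encode a good solution of a Label Cover instance.

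### C.1. A hard system of linear constraints

A Label Cover instance is a bipartite graph $(U,V,E)$, in which all vertices of $V$ have the same degree, together with a map $\pi_e:[m]\to[m]$ for each edge. A labelling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$.

We use the following theorem [10, 11]. For every $s>0$, there is an $m$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labelling satisfies at most a fraction $s$ of the edges.

**Lemma 9 (Integral or spread solutions).** *Fix $s\in(0,1]$. Given $A\in\{0,\pm1\}^{J\times I}$ and a positive integer $N$ with $N^2\le|I|$, it is NP-hard to distinguish:*

- *(yes) some $q\in\{0,1\}^I$ has $\|q\|_1=N^2$ and $Aq=0$;*
- *(no) every $q\ge0$ with $\|q\|_1\le N^2$ and $Aq\ge-s\mathbf 1$ has $\|q\|_2^2\le6sN^2$.*

*Proof.* By taking disjoint copies, assume $|V|=N^2$. Let $I=V\times[m]$, and write $q_v=(q_{v\ell})_\ell$. For $e=(u,v)$, put $q^e(k)=\sum_{\ell:\pi_e(\ell)=k}q_{v\ell}$. The rows of $A$ are the following linear forms, each taken with both signs:

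- $\sum_\ell q_{v\ell}-\sum_\ell q_{v'\ell}$, for $v,v'\in V$;
- $q^e(k)-q^{e'}(k)$, for $k\in[m]$ and edges $e,e'$ sharing their endpoint in $U$.

The indicator vector of a satisfying labelling of $V$ gives the yes case.

Now suppose no labelling satisfies more than a fraction $s$ of the edges, and let $q$ satisfy the hypotheses of the no case. Some $v$ has $\|q_v\|_1\le1$, so every $v$ has $\|q_v\|_1\le1+s\le2$.

Label each $v$ by a largest coordinate of $q_v$. For each $u$, fix an incident edge $e_u$ and draw a label that equals $k$ with probability at least $q^{e_u}(k)/2$. An edge $(u,v)$ is then satisfied with probability at least $(\|q_v\|_\infty-s)/2$. Averaging over edges gives $\sum_v\|q_v\|_\infty\le3sN^2$. Hence
$$\|q\|_2^2\le\sum_v\|q_v\|_1\|q_v\|_\infty\le6sN^2.\qquad∎$$

### C.2. Two gadgets

We define functions $h$ and $h_i$, $i\in I$, of $x=(t,z)\in\mathbb R^I\times\mathbb R$, together with constants $\zeta$ and $\delta$.

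*Cone gadget.* Choose a rational $\epsilon\in(0,1)$ with $\kappa^{-1/2}\le\epsilon^2\le\kappa^{-1/2}+\eta/2$. Let $\mathcal K=\{x:Nt_i\le\epsilon z\text{ for all }i\}$ and set
$$h(x)=\tfrac12\|x\|^2+\tfrac12(\epsilon^{-4}-1)\operatorname{dist}(x,\mathcal K)^2,\qquad h_i=h-Nt_i,$$
$$\zeta=\epsilon(1-\epsilon^2),\qquad\delta=\epsilon^2.$$
These functions are $1$-strongly convex with $\epsilon^{-4}$-Lipschitz gradients. They are evaluated by projecting onto a polyhedral cone, which takes polynomial time.

*Quadratic gadget.* Choose a rational $\theta\in(0,1/2]$ with $(1+\theta)/(1-\theta)\le\kappa$. Set
$$h(x)=\tfrac12\|x\|^2,\qquad h_i=h-t_i(N+\theta z),$$
$$\zeta=\frac{\theta/N}{1-\theta^2/N^2},\qquad\delta=(1+\theta\zeta/N)^2.$$
All Hessian eigenvalues lie in $[1-\theta,1+\theta]$, and we take $\mu=1-\theta$.

In both gadgets, $0<\zeta\le1$ and $\delta\le4$. Moreover $h(0)=h_i(0)=0$, $\nabla h(0)=0$ and $\|\nabla h_i(0)\|=N$.

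For $q\ge0$ with $\|q\|_1\le N^2$, let $x(q)=(t(q),z(q))$ minimize the convex combination
$$h_q=h+N^{-2}\sum_iq_i(h_i-h).$$

**Lemma 10 (Detecting integrality).** *For each gadget there is a rational $s\in(0,1]$, depending only on $\kappa$ and $\eta$, with the following properties.*

1. *If $q\in\{0,1\}^I$ and $\|q\|_1=N^2$, then $z(q)=\zeta$ and $(h_i-h)(x(q))=-\delta q_i$ for all $i$.*
2. *If $\|q\|_2^2\le6sN^2$, then $z(q)\le\eta\zeta/2$.*

*Proof.* For the cone gadget, put $p=q/N$. The optimality condition is $\nabla h(x)=(p,0)$. Strong convexity gives $\|x(q)\|\le\|p\|$, so item 2 holds when $\sqrt{6s}\le\eta\zeta/2$.

In item 1 we have $\|p\|=1$. Consider
$$x=(\epsilon^2p,\zeta)=\frac{\epsilon}{1+\epsilon^2}(\epsilon p,1)+\frac{\epsilon^4}{1+\epsilon^2}(p,-\epsilon).$$
The first summand lies in $\mathcal K$. The second lies in the polar cone, because averaging the constraints $Nt_i\le\epsilon z$ over the support of $q$ gives $\langle p,t\rangle\le\epsilon z$ on $\mathcal K$. The summands are orthogonal, so the first is the projection $\Pi x$ of $x$ onto $\mathcal K$. Therefore
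$$\nabla h(x)=\Pi x+\epsilon^{-4}(x-\Pi x)=(p,0).$$
Thus $x=x(q)$, and $(h_i-h)(x)=-Nt_i=-\epsilon^2q_i$.

For the quadratic gadget, put $\alpha=q/N^2$. The optimality conditions are $t=(N+\theta z)\alpha$ and $z=\theta\langle\alpha,t\rangle$. They give
$$z(q)=\frac{\theta N\|\alpha\|^2}{1-\theta^2\|\alpha\|^2},\qquad(h_i-h)(x(q))=-\alpha_i\,(N+\theta z(q))^2.$$
Item 1 is the case $\|\alpha\|^2=N^{-2}$. If $\|\alpha\|^2\le6s/N^2$ and $6s\le\eta/2$, then $z(q)\le6s\zeta$, which proves item 2. ∎

### C.3. Proof of Theorem 5

Fix either gadget, take $s$ from Lemma 10, and take an instance $(A,N)$ of Lemma 9.

**The instance.** Models are $w=(x,y)$ with $y\in\mathbb R^J$. Put $B(w)=h(x)+\frac12\|y\|^2$. There are $S=2R+|I|+|J|$ groups:

| Groups | Loss |
|---|---|
| $R$ reference groups | $F_0=B$ |
| $R$ advantaged groups | $F_+=B+\Lambda(z-\zeta)$ |
| one for each $i\in I$ | $F_i=h_i(x)+\frac12\lVert y\rVert^2-MN^2(A^\top y)_i$ |
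| one for each $j\in J$ | $F_j=B+My_j$ |

Their condition number is at most $\kappa$.

Let $c_0=(1-\epsilon^2)/2$ for the cone gadget and $c_0=\theta/12$ for the quadratic gadget. First choose an integer $R$ with
$$2R/S\ge1-\eta/2,\qquad S^\eta\ge3N^{3/2}/c_0.\tag{5}$$
Then set $\Lambda=sM^2/S$ and $K=N+MN^2|J|$, and choose an integer $M$ with
$$K\le\eta\Lambda/2,\qquad\Lambda\zeta\ge12\,S^{1/\eta}.\tag{6}$$
Both integers can be taken polynomially bounded, because $\Lambda$ is quadratic in $M$, $K$ is affine in $M$, and $1/\zeta=O(N)$.

**The minimax model.** At $w=0$ all losses vanish, except $F_+=-\Lambda\zeta$. Since $F_0>0$ elsewhere, $w^{\rm mm}=0$. As $1/4\le R/S\le1/2$,
$$\mathrm{Gap}(w^{\rm mm})=\Lambda\zeta,\qquad\Lambda\zeta/3\le\mathrm{Dev}(w^{\rm mm})\le\Lambda\zeta/2.\tag{7}$$

**The efficient models.** Given $\lambda$, let $q_i=N^2\lambda_i$ for $i\in I$, and let $\lambda_+$ be the total weight of the advantaged groups. The function $F_\lambda$ separates in $x$ and $y$. Up to a constant, its $x$-part is $h_q+\lambda_+\Lambda z$. Adding a nonnegative multiple of $z$ to a strongly convex function cannot increase the $z$-coordinate of its minimizer. Hence $w_\lambda$ satisfies
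$$z\le z(q),\qquad y_j=M(Aq)_j-M\lambda_j\le M(Aq)_j.\tag{8}$$

**The no case.** Fix $\lambda$ and evaluate all losses at $w_\lambda$.

Suppose first that $(Aq)_j<-s$ for some $j$. By (8),
$$F_0-F_j=-My_j>sM^2=S\Lambda.$$
Thus $\mathrm{Gap}\ge S\Lambda$ and $\mathrm{Dev}\ge S\Lambda/\sqrt{2S}\ge\Lambda$. Both are at least their values in (7).

Otherwise $Aq\ge-s\mathbf 1$. Lemmas 9 and 10, together with (8), give $z\le\eta\zeta/2$. Hence
$$\mathrm{Gap}\ge F_0-F_+\ge(1-\eta/2)\Lambda\zeta.$$
The reference and advantaged groups alone contribute at least $R(F_0-F_+)^2/(2S)$ to the variance. So
$$\mathrm{Dev}\ge\sqrt{2R/S}\;\frac{F_0-F_+}{2}\ge(1-\eta)\frac{\Lambda\zeta}{2}.$$
By (7), statement (No) holds.

**The yes case.** Put weight $q_i/N^2$ on group $i\in I$, where $q$ is the integral solution. The resulting model is $(x(q),0)$. By Lemma 10, all its losses equal $B$, except for $N^2$ groups whose loss is $B-\delta$. Therefore
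$$\mathrm{Gap}^\star\le\delta\le4,\qquad\mathrm{Dev}^\star\le\delta N/\sqrt S\le4.\tag{9}$$
Together with (6) and (7), this gives the two inequalities of (Yes) that involve $S^{1/\eta}$.

For the other two, we bound
$$\rho=\frac{\Lambda\zeta}{G\sqrt{\delta/\mu}}$$
from below. At the origin, $\nabla F_+$ has norm $\Lambda$ and every other gradient has norm at most $K\le\Lambda$.

For the cone gadget, the losses differ by affine functions, so
$$\nabla F_a(w_\lambda)=\sum_b\lambda_b\big(\nabla F_a(0)-\nabla F_b(0)\big).$$
Hence $G\le\Lambda+K\le(1+\eta/2)\Lambda$, and
$$\rho\ge\frac{1-\epsilon^2}{1+\eta/2}\ge1-\kappa^{-1/2}-\eta.$$

For the quadratic gadget, $\mu\ge1/2$ gives $\|w_\lambda\|\le2\Lambda$. The gradients are $\frac32$-Lipschitz, so $G\le4\Lambda$. Since $\zeta\ge\theta/N$ and $\delta/\mu\le8$, we get $\rho\ge\theta/(12N)$, which is at least $S^{-\eta}$ by (5).

In both cases $\rho\ge c$ and $\rho\ge c_0/N$. Now (5), (7) and (9) give
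$$\mathrm{Gap}(w^{\rm mm})=\rho\,G\sqrt{\delta/\mu}\ge c\,G\sqrt{\mathrm{Gap}^\star/\mu},$$
$$\mathrm{Dev}(w^{\rm mm})\ge\frac{\rho\,S^{1/4}}{3\sqrt N}\,G\sqrt{\mathrm{Dev}^\star/\mu}\ge S^{1/4-\eta}\,G\sqrt{\mathrm{Dev}^\star/\mu}.$$
This proves (Yes).

**Realization by ridge regression.** Statements (Yes) and (No) are unchanged if we add a common constant to the losses or multiply them by a common positive factor.

For the quadratic gadget, each $F_a-\frac18\|w\|^2$ is a strongly convex rational quadratic. After adding a common constant, all of these are positive. Completing squares writes each as a sum of squares of rational affine functions with positive rational coefficients. A coefficient $n/n'=nn'/(n')^2$ is itself a sum of $O(1+\log(nn'))$ rational squares, by the binary expansion of $nn'$. Thus in polynomial time we obtain rational samples $(X_{ak},Y_{ak})$ with
$$F_a(w)+\text{const}=\sum_k\big(Y_{ak}-\langle X_{ak},w\rangle\big)^2+\tfrac18\|w\|^2.$$
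Pad the groups with zero samples to a common size, and divide all losses by that size. The result is a ridge regression instance. ∎

### C.4. Proof of Corollary 6

Run the supposed algorithm on the instances of Theorem 5, and divide the metric value of its output by that of $w^{\rm mm}$. In case (No), this ratio is at least $1-\eta$.

For the gap, choose $\kappa$ with $1-\kappa^{-1/2}>c'$. In case (Yes), the ratio is at most
$$S^{C-1/\eta}+\frac{c'}{1-\kappa^{-1/2}-\eta},$$
which is below $1-2\eta$ for small $\eta$.

For the deviation, use the ridge instances. In case (Yes), the ratio is at most $S^{C-1/\eta}+CS^{\beta-1/4+\eta}$. This is below $1-2\eta$ for small $\eta$ and large $S$, and we can make $S$ large by increasing $R$.

Gradient descent on $F_\lambda$ converges linearly, so the ratio can be computed to accuracy $\eta/3$ in polynomial time. This distinguishes (Yes) from (No), and hence P = NP. ∎
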